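\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\BB{\mathbb B}
\def\cX{\mathcal X}
\def\cS{\mathcal S}
\def\cG{\mathcal G}
\def\cE{\mathcal E}
\def\cH{\mathcal H}
\def\cR{\mathcal R}
\def\tr{\widehat{\mathcal E}_D^{\delta}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{How wide must an overfitted shallow network be to generalize in adversarial training? A sharp trade-off and a depth separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep ReLU networks whose size is nearly linear in the sample size $n$ can fit noisy labels on whole perturbation balls of radius $\delta$ and still generalize at almost the minimax rate. We show that depth is essential for this, and we determine what overfitting costs without it. We work in a fixed dimension $d\ge2$ and obtain three results.
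i) For regression, every one-hidden-layer ReLU network of width $m$ whose adversarial training error is a fixed fraction below the noise level has excess risk at least
\[
n\delta^d+\frac nm\min\{1,n\delta\},
\]
up to logarithmic factors. The weights are arbitrary. An explicit estimator attains this bound plus the classical minimax rate. If every neuron may also learn its own activation function, the sharp bound is $n\delta^d+n\delta/m$.
ii) With two hidden layers and $\mathcal O(n)$ weights, only the term $n\delta^d$ remains. In particular, for $\delta\ge1/n$ an overfitted shallow ReLU network needs width about $n^{1+\beta}$ to reach the minimax rate $n^{-\beta}$, and at linear width it reaches no polynomial rate in either standard or robust error.
iii) For well-separated classification there is no such separation: one hidden layer of nearly linear width suffices.
\end{abstract}

\section{Introduction}

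Neural networks can be misled by small perturbations of their inputs, and \emph{adversarial training} \cite{madry} is the standard remedy. Given a sample $D=\{(x_i,y_i)\}_{i=1}^n$ with inputs in $\cX\subset\RR^d$, its least squares version minimizes
\begin{equation}\label{eq:train}
\tr(f)=\frac1n\sum_{i=1}^n\ \sup_{x\in B_{\delta,\infty}(x_i)}(f(x)-y_i)^2,
\qquad B_{\delta,\infty}(z)=\{x\in\cX:\|x-z\|_\infty\le\delta\}.
\end{equation}
Large networks can drive the adversarial training error almost to zero, and their robust test error often suffers when they do. This is known as \emph{robust overfitting} \cite{rice}.

Shi, Liu, Cao and Suykens \cite{shi} asked whether this damage is forced by the function class, and showed that for deep networks and small $\delta$ it is not. They start from a network that generalizes well and add a bump around each training input. The result has zero adversarial training error, a nearly optimal excess risk, and hardly more than $n$ parameters. They call this \emph{linear over-parameterization}.

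The bumps use two hidden layers. Much of the theory of training, however, concerns networks with one hidden layer, and for these the existing results point in opposite directions.
\begin{itemize}
\item With $m$ \emph{fixed} features, fitting $n$ noisy labels costs an excess risk of order at least $n/m$ \cite{muthukumar,holzmuller,ghosh}. Linear over-parameterization is then far from enough.
\item With $m$ \emph{trained} neurons this bound is false. Three neurons put an arbitrarily thin ridge through a data point, so $3n$ neurons interpolate the noise at an arbitrarily small cost.
\end{itemize}
Adversarial training excludes thin ridges, but the neurons may still adapt to the data, and their weights may be huge and nearly cancel. Counting parameters cannot settle what happens, because deeper networks of the same size succeed. This leads to the following question.
\begin{center}
\emph{How well can a shallow network of a given width generalize\\ once it overfits in adversarial training?}
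\end{center}
We answer it up to logarithmic factors. Table~\ref{tab} summarizes the answer, and our contributions are as follows.
\begin{itemize}
\item Our main result is a lower bound for \emph{all} overfitted shallow ReLU networks (Theorem~\ref{thm:lower}). For $\delta\ge1/n$ their excess risk is at least $n/m$, up to logarithms. A perturbation of size $1/n$ thus removes the advantage of trained features over fixed ones. No condition is placed on the weights, the algorithm or the smoothness of the target.
\item We construct estimators that match the lower bound (Theorem~\ref{thm:upper}), both for ReLU networks and for networks with freely trained activation functions.
\item We deduce that two hidden layers are necessary and sufficient for minimax optimal overfitting by ReLU networks with linear over-parameterization (Theorem~\ref{thm:deep} and Corollary~\ref{cor:sep}). For classification, one hidden layer is enough up to a logarithmic factor in the size (Theorem~\ref{thm:class}).
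\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Architecture & Cost of overfitting\\
\midrule
One hidden layer, $m$ ReLU neurons & $n\delta^d+(n/m)\min\{1,n\delta\}$\\
One hidden layer, $m$ neurons with trained activations & $n\delta^d+n\delta/m$\\
Two hidden ReLU layers, $\mathcal O(n)$ nonzero weights & $n\delta^d$\\
\bottomrule
\end{tabular}
\caption{The excess risk that overfitting adds to the minimax rate, for $m\gtrsim n$ and $n\delta^d\lesssim1$. Each entry is an upper bound, and a lower bound up to a power of $\log(n/\delta)$.}
\label{tab}
\end{table}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:reg} and~\ref{sec:class} state the results for regression and classification, and Section~\ref{sec:conc} concludes. The theorems are proved in the Appendix.

\section{Related Work}\label{sec:related}

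Interpolation is compatible with optimal nonparametric rates. This is known for singular kernels \cite{belkin}, for spiky kernels and the corresponding wide networks \cite{haas}, and for deep ReLU networks \cite{lin}. The closest work to ours is \cite{shi}, which treats adversarial training and identifies the order $n\delta^d$ of the excess robust error. Peng and Yang \cite{pengyang} find the minimax adversarial risk of interpolating estimators, and More et al.\ \cite{more} relate robust fitting below the noise level to the robust generalization gap. Peng \cite{peng} analyzes adversarial training of shallow ReLU networks of width $m\le n$. We study $m\ge n$, and the part of the risk that is due to the architecture.

The bound $n/m$ for linear models appears in \cite{muthukumar,holzmuller}. Ghosh and Belkin \cite{ghosh} extend it to predictors that only fit below the noise level. In all three papers the features are independent of the sample. The law of robustness \cite{bln,bs}, proved for two-layer ReLU networks with arbitrary weights by Shmalo \cite{shmalo}, does cover trained features. It bounds the Lipschitz constant from below by about $\sqrt{n/m}$, so it is informative for $m\le n$, and it does not concern the test error. To our knowledge, no earlier result gives a polynomial lower bound in $n/m$ on the test error of all overfitted shallow networks.

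That one hidden layer cannot localize goes back to Chui, Li and Mhaskar \cite{chui}. Our lower bound is a quantitative, statistical form of this fact. Its proof uses the ridgelet transform of Cand\`es \cite{candes}. Gevrey cutoffs were used by Wang \cite{wang} to localize the ridgelet transform of a single neuron, and Lemma~\ref{lem:decay} is an estimate of that kind. Inverse inequalities for fixed quasi-uniform neurons appear in \cite{liu}. Our neurons depend on the data and may nearly coincide, which Lemma~\ref{lem:cancel} handles. For general activations we combine ridge polynomials on the ball \cite{logan,petrushev} with the reproducing filters of shift-invariant spaces \cite{ostrovsky}. Our construction borrows from count sketches \cite{charikar} and random binning \cite{rahimi}.

\section{Problem settings and common assumptions}\label{sec:setting}

\noindent{\bf Learning framework:} The dimension $d\ge2$ is fixed, $n\ge3$ and $0<\delta\le1$. The sample is drawn i.i.d.\ from a distribution $\rho$ on $\cX\times[-M,M]$, where $\cX\subset[0,1]^d$. We write $\rho_X$ for the input distribution, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, $f_\rho(x)=\EE[y|x]$ for the target function, and $\xi_i=y_i-f_\rho(x_i)$ for the noise. We also set
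\[
q_X=\tfrac12\min_{i\ne j}\|x_i-x_j\|_\infty,\qquad L=\log(n/\delta).
\]
The Euclidean norm is $|\cdot|$, and $\BB_r$ is the Euclidean ball of radius $r$ about the origin. The positive constants $c,C$ may change from line to line and never depend on $n$, $m$ or $\delta$.

\medskip
\noindent{\bf Model formulation:} With $t_+=\max\{t,0\}$, the shallow ReLU networks of width $m$ form the class
\[
\cS_m=\Big\{x\mapsto\sum_{j=1}^m a_j(w_j\cdot x-b_j)_+\ :\ a_j,b_j\in\RR,\ w_j\in\RR^d\Big\}.
\]
We also consider the much larger class
\[
\cG_m=\Big\{x\mapsto\sum_{j=1}^m g_j(w_j\cdot x)\ :\ |w_j|=1,\ g_j:\RR\to\RR\text{ continuous}\Big\},
\]
which contains the shallow networks of width $m$ for every continuous activation.

\medskip
\noindent{\bf Common assumption:} As in \cite{shi}, the input distribution is comparable to Lebesgue measure.

\begin{assumption}[non-irregular inputs]\label{as:density}
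$\rho_X$ has a density on $\cX$ with values in $[1/\kappa,\kappa]$.
\end{assumption}

\section{Main Results on Regression Tasks}\label{sec:reg}

\subsection{Notations and assumptions}

In this section $\cX=[0,1]^d$. The standard and robust generalization errors are
\[
\cE(f)=\EE(f(x)-y)^2,\qquad \cE^\delta(f)=\EE\sup_{x'\in B_{\delta,\infty}(x)}(f(x')-y)^2 ,
\]
and the \emph{excess risk} is $\cE(f)-\cE(f_\rho)=\|f-f_\rho\|_\rho^2$. We assume that the noise level $\sigma^2=\cE(f_\rho)$ is positive. For $\gamma\in(0,1]$, we say that $f$ \emph{$\gamma$-overfits} if
\[
\tr(f)\le(1-\gamma)\sigma^2 .
\]
Zero adversarial training error is the case $\gamma=1$. The two rates that govern shallow networks are
\[
\Lambda_{\cS}=n\delta^d+\frac nm\min\{1,n\delta\},\qquad \Lambda_{\cG}=n\delta^d+\frac{n\delta}m .
\]
The upper bounds need a smooth target. Let $\cH$ be the set of restrictions to $\cX$ of functions on $\RR^d$ whose H\"older norm of order $\alpha>0$ is at most $B$.

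\begin{assumption}[regularity]\label{as:holder}
$f_\rho\in\cH$.
\end{assumption}

We put $\beta=2\alpha/(2\alpha+d)$ and $\bar\alpha=\min\{\alpha,1\}$. The minimax excess risk over $\cH$ is of order $n^{-\beta}$ \cite{gyorfi}.

\subsection{Generalization analysis of overfitted shallow networks}

\begin{theorem}[upper bound for one hidden layer]\label{thm:upper}
Suppose that Assumptions~\ref{as:density} and~\ref{as:holder} hold, that $n\delta^d\le1$, and that $m\ge C_0n$ for a suitable constant $C_0=C_0(d)$. There is a randomized estimator $\widehat f\in\cS_m$ such that
\[
\EE\|\widehat f-f_\rho\|_\rho^2\le C(n^{-\beta}+\Lambda_{\cS}),\qquad
\EE\,\tr(\widehat f)\le C(n^{-\beta}+\delta^{2\bar\alpha}+\Lambda_{\cS}).
\]
The same holds with $\cG_m$ and $\Lambda_\cG$ in place of $\cS_m$ and $\Lambda_\cS$. The constant $C$ depends only on $d,\kappa,M,\alpha,B$.
\end{theorem}

Our main theorem shows that no choice of weights does substantially better.

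\begin{theorem}[lower bound for one hidden layer]\label{thm:lower}
Suppose that Assumption~\ref{as:density} holds, and let $\gamma\in(0,1]$. There are constants $c,C$, depending only on $d,\kappa,M,\sigma,\gamma$, such that for every $n$, $m\ge1$ and $\delta$, the following statements hold with probability at least $1-C/n$.
\begin{enumerate}
\item[(i)] Every $f\in\cS_m$ that $\gamma$-overfits satisfies $\|f-f_\rho\|_\rho^2\ge c\,\Lambda_\cS/L^{2d+5}$.
\item[(ii)] Every $f\in\cG_m$ that $\gamma$-overfits satisfies $\|f-f_\rho\|_\rho^2\ge c\,\Lambda_\cG/L$.
\item[(iii)] Every continuous $f$ that $\gamma$-overfits satisfies $\|f-f_\rho\|_\rho^2\ge c\,n\delta^d/L$.
\end{enumerate}
\end{theorem}

\begin{remark}
1) If $\Lambda_\cS\to0$, the estimator of Theorem~\ref{thm:upper} $\gamma$-overfits with probability tending to one, for each $\gamma<1$. The best worst-case excess risk over $\cH$ of an overfitted shallow ReLU network is therefore $n^{-\beta}+\Lambda_\cS$, up to logarithms.\\
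2) The lower bound holds for each distribution separately, even when $f_\rho=0$. It is caused by the noise alone, so a smoother target does not help.\\
3) The proof only uses the average of $f$ over a Euclidean ball of radius $\delta$ about each input. Hence the lower bound also holds for attacks in any other norm.
\end{remark}

We outline the proof of (i). An overfitted network must correlate with the noise, smoothed at scale $\delta$. The noise is spread almost evenly over all slabs, so each of its ridgelet coefficients is small. A ReLU neuron has large ridgelet coefficients only on slabs near its own hyperplane. A network of width $m$ therefore collects noise from about $m$ slabs at each scale, and it needs a large $L^2$ norm to reach the required correlation. The difficulty is that huge weights could cancel on those slabs and magnify the tails elsewhere. We rule this out by showing that smooth averages of the weights are bounded by $Cm^6$ times the $L^1$ norm of the network.

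The theorem also applies to ordinary training, where it ties together width, smoothness and test error.

\begin{corollary}\label{cor:lip}
Under Assumption~\ref{as:density}, fix $m$ and $\Gamma\ge1$. With probability at least $1-C/n$, every $f\in\cS_m$ that is $\Gamma$-Lipschitz on $\cX$ and has $\frac1n\sum_i(f(x_i)-y_i)^2\le(1-\gamma)\sigma^2$ satisfies
\[
m\,(n+\Gamma)\,\|f-f_\rho\|_\rho^2\ \ge\ \frac{c\,n^2}{\log^{2d+5}(n\Gamma)} .
\]
\end{corollary}

\begin{proof}
We have $\tr(f)^{1/2}\le\sigma\sqrt{1-\gamma}+\sqrt d\,\Gamma\delta$. So $f$ $(\gamma/2)$-overfits at radius $\delta=c/\Gamma$, and Theorem~\ref{thm:lower}(i) applies.
\end{proof}

\subsection{Depth separation in standard and robust generalization}

The next result is a constant-depth variant of the construction in \cite{shi}. It shows that the gap opens at the second hidden layer.

\begin{theorem}[upper bound for two hidden layers]\label{thm:deep}
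Suppose that Assumptions~\ref{as:density} and~\ref{as:holder} hold and that $n\delta^d\le1$. There is an estimator $\widehat f$, given by a ReLU network with two hidden layers and $\mathcal O(n)$ nonzero weights, such that
\begin{gather*}
\EE\|\widehat f-f_\rho\|_\rho^2\le C(n^{-\beta}+n\delta^d),\qquad
\EE\,\tr(\widehat f)\le C(n^{-\beta}+\delta^{2\bar\alpha}+n\delta^d),\\
\EE\,\cE^\delta(\widehat f)-\inf_f\cE^\delta(f)\le C(n^{-\beta/2}+\delta^{\bar\alpha}+n\delta^d).
\end{gather*}
With three hidden layers, the same bounds hold and in addition $\tr(\widehat f)=0$ whenever $\delta<q_X/3$.
\end{theorem}

For $\delta\le n^{-(1+\beta)/d}$, these networks attain the minimax rate and a polynomially small excess robust error. Shallow networks of comparable size attain neither.

\begin{corollary}[depth separation]\label{cor:sep}
Suppose that Assumptions~\ref{as:density} and~\ref{as:holder} hold, that $1/n\le\delta\le n^{-(1+\beta)/d}$, and that $n\to\infty$.
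\begin{enumerate}
\item[(i)] If an estimator in $\cS_m$ $\gamma$-overfits with probability at least $1/2$ and has expected excess risk $\mathcal O(n^{-\beta})$, then $m\ge c\,n^{1+\beta}/\log^{2d+5}n$. For $\gamma<1$, such an estimator exists with $m=\lceil n^{1+\beta}\rceil$.
\item[(ii)] Let $m=Jn$ for a fixed integer $J\ge C_0$. With probability at least $1-C/J-o(1)$, every $f\in\cS_m$ with $\tr(f)\le\inf_{\cS_m}\tr+\sigma^2/4$ satisfies
\[
\min\Big\{\cE(f)-\cE(f_\rho),\ \cE^\delta(f)-\inf_g\cE^\delta(g)\Big\}\ge\frac{c}{J\log^{2d+5}n}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Here $L\le2\log n$ and $n/m\le\Lambda_\cS\le n^{-\beta}+n/m$, so (i) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. For (ii), Theorem~\ref{thm:upper} and Markov's inequality give $\inf_{\cS_m}\tr\le\sigma^2/4$ with the stated probability. Every $f$ under consideration then $\frac12$-overfits, and Theorem~\ref{thm:lower} bounds its excess risk. Finally,
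\[
\cE^\delta(f)-\inf_g\cE^\delta(g)\ge\cE(f)-\cE^\delta(f_\rho)\ge\|f-f_\rho\|_\rho^2-C\delta^{\bar\alpha},
\]
and $\delta$ is polynomially small.
\end{proof}

\begin{remark}
1) The upper limit $n^{-(1+\beta)/d}$ on the radius is the one used in \cite{shi}. Their other condition, $\delta<q_X/3$, fails with probability at most $Cn^2\delta^d$. So for $d\ge3$ and $1/n\le\delta=o(n^{-2/d})$, linear over-parameterization gives deep networks a minimax optimal global minimum, while \emph{every} approximate global minimum among shallow networks is bad.\\
2) Changing the activation does not in general remove the separation. By Theorem~\ref{thm:lower}(ii), every continuous activation needs $m\ge c\,n^{1+\beta}\delta/\log n$. At $\delta=n^{-(1+\beta)/d}$, this exceeds $n$ by a power of $n$ whenever $\beta>1/(d-1)$.
\end{remark}

\section{Main Results for Classification}\label{sec:class}

Now let $y\in\{-1,1\}$. The robust error $\cR^\delta(\sgn f)$ is the probability that $\sgn f(x')\ne y$ for some $x'\in B_{\delta,\infty}(x)$. We use the data model of \cite{shi}, with continuity in place of H\"older smoothness.

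\begin{assumption}[separated classes and a confident Bayes rule]\label{as:class}
$\cX$ is compact, $f_\rho$ is continuous, and $|f_\rho|\ge\zeta>0$ on $\cX$. The sets $\{f_\rho>0\}$ and $\{f_\rho<0\}$ are at $\ell_\infty$ distance at least $2\delta$.
\end{assumption}

\begin{theorem}[upper bound under the hinge loss]\label{thm:class}
Under Assumptions~\ref{as:density} and~\ref{as:class}, there are constants $c,C$ depending only on $\rho$ and $d$ such that the following holds with probability at least $1-1/n$. If $\delta\le c\,q_X$, then some $f\in\cS_m$ with $m\le CnL^3$ satisfies $y_if\ge1$ on $B_{\delta,\infty}(x_i)$ for all $i$, and
\[
\cR^\delta(\sgn f)-\inf_g\cR^\delta(\sgn g)\le Cn\delta^d .
\]
\end{theorem}

\begin{remark}
This network is a global minimum of adversarial training with the hinge loss, and $n\delta^d$ is the order obtained in \cite{shi} with deep networks. The contrast with regression has a simple cause. A shallow network spreads the memorized noise over the whole domain as a ripple of small amplitude. The square loss pays for the ripple, but the sign of a confident predictor is unaffected by it.
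\end{remark}

\section{Conclusion}\label{sec:conc}

Whether overfitting in adversarial training can be harmless depends on depth. With one hidden ReLU layer and $\delta\ge1/n$, it costs an excess risk of order $n\delta^d+n/m$, up to logarithms, however the network is trained. A second hidden layer removes the term $n/m$ at linear size.

Our constants and logarithmic exponents depend on $d$, so the results do not cover dimensions that grow with $n$. For the robust regression error of shallow networks we prove a lower bound, but we do not claim that it is sharp. Our upper bounds are explicit constructions, and we do not know whether gradient methods attain them.

\appendix
\section*{Appendix}

\section{Proof of Main Results in Section~\ref{sec:reg}}

We abbreviate $B_i=B_{\delta,\infty}(x_i)$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

As in \cite{lin,shi}, we correct a teacher network that generalizes well.

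\begin{lemma}\label{lem:teacher}
There are estimators $\widetilde f\in\cH$ and $f^\circ\in\cS_n$ such that $\EE\|\widetilde f-f_\rho\|_\rho^2\le Cn^{-\beta}$ and $\sup_\cX|f^\circ-\widetilde f|\le Cn^{-\beta/2}$.
\end{lemma}

\begin{proof}
The set $\cH$ has an $\epsilon$-net in the uniform norm of log-cardinality at most $C\epsilon^{-d/\alpha}$. Least squares over this net has expected excess risk at most $C(\epsilon^2+\epsilon^{-d/\alpha}/n)$, by the oracle inequality for finite classes of bounded functions \cite[Theorem 7.1]{gyorfi}. Taking $\epsilon=n^{-\beta/2}$ gives $\widetilde f$. By \cite[Corollary 2.4]{yangzhou}, a function of bounded H\"older norm of order $a<(d+3)/2$ is within uniform distance $Cn^{-a/d}$ of $\cS_n$ on a fixed ball. We apply this with $a=\min\{\alpha,d/2\}$, for which $a/d\ge\beta/2$.
\end{proof}

The next lemma follows from symmetrization and Dudley's entropy bound \cite[Sections 6.4 and 8.1]{vershynin}.

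\begin{lemma}\label{lem:dudley}
Let $S$ be a random function on a subset of $\RR^d$ of diameter $\Delta$. Suppose that $S$ is bounded by a random variable $Z$ and is $(2Z/\delta)$-Lipschitz. The average $\overline S$ of $k$ independent copies satisfies $\EE\sup|\overline S-\EE S|^2\le C\log(2+\Delta/\delta)\,\EE Z^2/k$.
\end{lemma}

We now define the correction. Fix a continuous piecewise linear function $g$ with integer knots, supported in $[-A,A]$ for an integer $A=A(d)$, such that
\[
g=1\ \text{ on }[-d-1,d+1],\qquad \sum_{a\in\mathbb Z}g(a)a^q=0\quad(0\le q<d).
\]
The moment conditions are met by solving a Vandermonde system for the values at $d$ further integers. Let $w$ be uniform on the unit sphere and $U$ uniform on $[0,1]$, independently of each other and of the data. We write $\EE'$ for expectation over these variables alone. For numbers $r_i$ that are bounded by a constant and may depend on the data, put
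\[
a_i=\lfloor w\cdot x_i/\delta+U\rfloor,\qquad g_i(x)=g(w\cdot x/\delta+U-a_i),\qquad S=\sum_{i=1}^nr_ig_i .
\]
Then $g_i=1$ on $B_i$. As a function of $w\cdot x/\delta+U$, the sum $S$ is the linear interpolant of the values $S_a=\sum_ir_ig(a-a_i)$ at the integers $a$. All the $g_i$ share one grid of knots, so on $\cX$ the function $S$ is a ReLU network of width at most $C\min\{n,1/\delta\}$.

\begin{lemma}\label{lem:kernel}
Let $K(z)=(1+|z|/\delta)^{-d-1}$. Then
\[
|\EE'g_i(x)|\le CK(x-x_i),\qquad \EE'\sum_aS_a^2\le C\sum_{i,l}K(x_i-x_l).
\]
\end{lemma}

\begin{proof}
Let $u$ be a bounded, compactly supported function whose moments of order less than $d$ vanish. Let $p$ be the density of a coordinate of $w$, which is smooth near $0$. We have $\EE'u(w\cdot z)=|z|^{-1}\int u(t)p(t/|z|)\,dt$. A Taylor expansion of $p$ for large $|z|$ gives
\begin{equation}\label{eq:sphere}
|\EE'u(w\cdot z)|\le C(1+|z|)^{-d-1}.
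\end{equation}
The fractional part of $w\cdot x_i/\delta+U$ is uniform and independent of $w$. Hence $\EE'g_i(x)=\EE'\bar g(w\cdot(x-x_i)/\delta)$, where $\bar g(t)=\int_0^1g(t+v)\,dv$.

Next, $\sum_aS_a^2=\sum_{i,l}r_ir_l\,g^\star(a_i-a_l)$, where $g^\star(a)=\sum_{b\in\mathbb Z}g(b)g(a+b)$. Extend $g^\star$ to $\RR$ by linear interpolation. The average of $g^\star(a_i-a_l)$ over $U$ is then $g^\star(w\cdot(x_i-x_l)/\delta)$.

Convolution preserves vanishing moments, so \eqref{eq:sphere} applies to both $\bar g$ and $g^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $r_i=y_i-\widetilde f(x_i)$. Let $\overline S$ be the average of $S$ over $k$ independent draws of $(w,U)$, and set $\widehat f=f^\circ+\overline S$. Since $K\le1$, $\int K\le C\delta^d$ and $n\delta^d\le1$, we have, for every $x$ and $i$,
\begin{equation}\label{eq:moments}
\EE\Big(\sum_lK(x-x_l)\Big)^2+\EE\Big(\sum_{l\ne i}K(x_i-x_l)\Big)^2\le Cn\delta^d,
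\qquad \EE\sum_aS_a^2\le Cn .
\end{equation}

\emph{Excess risk.} We have $\|S\|_\rho^2\le C\delta\sum_aS_a^2$. By Lemma~\ref{lem:kernel} and \eqref{eq:moments},
\begin{equation}\label{eq:test}
\EE\|\overline S\|_\rho^2\le\EE\|\EE'S\|_\rho^2+\frac1k\EE\|S\|_\rho^2\le C\Big(n\delta^d+\frac{n\delta}k\Big).
\end{equation}

\emph{Training error.} On $B_i$ we have $S-r_i=\sum_{l\ne i}r_lg_l$. There this function is bounded by
\[
Z_i=\max_{|a-a_i|\le A}|S_a-r_ig(a-a_i)|
\]
and is $(2Z_i/\delta)$-Lipschitz. We claim that $\EE\sum_iZ_i^2\le Cn^2\delta$. Given $(w,U)$, the $a_l$ are independent, they range over at most $C/\delta$ values, and they take each value with probability at most $C\delta$.

If $n\delta\le1$, we use $Z_i\le C\,\#\{l\ne i:|a_l-a_i|\le2A\}$, which gives $\EE Z_i^2\le Cn\delta$. If $n\delta>1$, let $N_a=\#\{l:|a_l-a|\le A\}$. Since $|S_a|\le CN_a$, for any constant $C_1$ we have
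\[
\sum_iZ_i^2\le Cn+2\sum_aN_aS_a^2\le Cn+2C_1n\delta\sum_aS_a^2+C\sum_aN_a^3\,\mathbf 1\{N_a>C_1n\delta\}.
\]
Given $(w,U)$, the binomial variable $N_a$ satisfies $\EE e^{N_a}\le e^{Cn\delta}$. So for large $C_1$, each of the at most $C/\delta$ terms in the last sum has expectation at most $C$. The claim follows from \eqref{eq:moments} and $1/\delta<n<n^2\delta$.

On $B_i$ we also have $|\EE'S-r_i|\le C\sum_{l\ne i}K(x_i-x_l)$. Applying Lemma~\ref{lem:dudley} on each $B_i$, conditionally on the data, we obtain
\begin{equation}\label{eq:fit}
\EE\,\frac1n\sum_i\sup_{B_i}|\overline S-r_i|^2\le C\Big(n\delta^d+\frac{n\delta}k\Big).
\end{equation}
Moreover, $|\widehat f-y_i|\le|\overline S-r_i|+Cn^{-\beta/2}+C\delta^{\bar\alpha}$ on $B_i$.

\emph{Width.} The teacher uses $n$ neurons. In $\cS_m$ we can take $k\ge cm/\min\{n,1/\delta\}$, and in $\cG_m$ we can take $k=m-n$. The right side of \eqref{eq:test} and \eqref{eq:fit} is then at most $C\Lambda_\cS$ and $C\Lambda_\cG$, respectively. Lemma~\ref{lem:teacher} completes the proof.
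\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We call a compactly supported smooth function $u$ \emph{Gevrey} if its derivatives of order $k$ are bounded by $C^{k+1}(k!)^2$. Gevrey bumps and cutoffs exist \cite[Sections 1.3 and 1.4]{hormander}. Integration by parts gives $|\widehat u(\omega)|\le Ce^{-c\sqrt{|\omega|}}$ for the Fourier transform. The same bound holds uniformly for the restrictions of $u$ to lines. We fix the following functions.
\begin{itemize}
\item An even Gevrey probability density $\phi^0$ supported in $\BB_{1/2}$. We put $\phi=\phi^0*\phi^0$ and $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$, and define $\phi^0_\delta$ likewise.
\item A Gevrey cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $\BB_1$ and supported in $\BB_2$.
\item A nonzero even function $\psi:\RR\to\RR$ such that $\widehat\psi$ is Gevrey and supported in $\{1\le|\tau|\le2\}$. Thus $|\psi(t)|\le Ce^{-c\sqrt{|t|}}$.
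\end{itemize}
Inner products are taken with respect to Lebesgue measure. The first lemma controls cancellation between neurons. Its bound does not depend on how close the neurons are to each other.

\begin{lemma}\label{lem:cancel}
For every $R_0$ there are $R$ and $C$, depending only on $R_0$ and $d$, with the following property. Let $p_j=(b_j,v_j)\in\RR\times\RR^{d-1}$ and
\[
h(t,z)=\sum_{j=1}^ma_j|t-b_j-v_j\cdot z|+h_0(t,z),\qquad (t,z)\in\RR\times\RR^{d-1},
\]
where $h_0$ is continuous and is affine in $t$ for each $z$. Then every $\Phi\in C^2(\RR^d)$ supported in $\BB_{R_0}$ satisfies
\[
\Big|\sum_ja_j\Phi(p_j)\Big|\le Cm^6\,\|\Phi\|_{C^2}\,\|h\|_{L^1(\BB_R)} .
\]
\end{lemma}

\begin{proof}
Let $P=\{p_1,\dots,p_m\}$ and assume $\|\Phi\|_{C^2}=1$. We will write $\Phi$ on $P$ as a sum of $d$ univariate functions with controlled second derivatives. Each of them can then be read off from $h$ along a line.

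\emph{Step 1: choice of lines.} Put $\pi_z(b,v)=b+v\cdot z$. Inside the unit ball of $\RR^{d-1}$, fix small balls $Z_1,\dots,Z_d$ about $d$ affinely independent points. For all $z_l\in Z_l$, the linear map $p\mapsto(\pi_{z_l}p)_{l\le d}$ and its inverse then have norm at most some $C_2=C_2(d)$. Put $R'=C_2R_0+2$ and $R=R'+1$.

For $p=(b,v)\ne0$ and $\epsilon<1/2$, the set $\{|z|\le1:|\pi_zp|\le\epsilon|p|\}$ has measure at most $C\epsilon$. Indeed, it lies in a slab of width $8\epsilon$ if $|v|\ge|p|/4$, and it is empty otherwise. Apply this to all differences of points of $P$, with $\epsilon=c/m^2$. Together with Markov's inequality, it gives $z_l\in Z_l$ such that
\begin{equation}\label{eq:lines}
|\pi_{z_l}(p-q)|\ge\frac{c|p-q|}{m^2}\quad(p,q\in P),\qquad \int_{-R'}^{R'}|h(t,z_l)|\,dt\le C\|h\|_{L^1(\BB_R)} .
\end{equation}
From now on we use $p^l=\pi_{z_l}p$ as coordinates on $\RR^d$. This changes distances and derivatives by constant factors only.

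\emph{Step 2: splitting $\Phi$.} Join two points of $P$ by a segment if their distance is at most $1/m$, and take a minimum spanning forest of this graph. Each tree has total length at most $1$, and points of different trees are more than $1/m$ apart. If $p$ and $q$ lie in the same tree, every edge of the path between them has length at most $|p-q|$. This follows from minimality if $|p-q|\le1/m$, and is obvious otherwise. So the path has length at most $m|p-q|$.

Choose a root $o$ in each tree and define, integrating along the tree,
\[
\Phi_l(p)=\frac{\Phi(o)}d+\int_o^p\partial_l\Phi(q)\,dq^l,\qquad p\in P .
\]
Then $\sum_l\Phi_l(p)=\Phi(p)$ and $|\Phi_l|\le C$. For all $p,q\in P$,
\begin{equation}\label{eq:whitney}
|\Phi_l(q)-\Phi_l(p)-\partial_l\Phi(p)(q^l-p^l)|\le Cm^2|p-q|^2\le Cm^6|q^l-p^l|^2 .
\end{equation}
To see the first inequality within a tree, note that the left side is the absolute value of the integral of $\partial_l\Phi-\partial_l\Phi(p)$ along a path of length at most $m|p-q|$ that starts at $p$. For different trees, the left side is at most $C(1+|p-q|)$, and $m|p-q|>1$. The second inequality is \eqref{eq:lines}, which also gives
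\begin{equation}\label{eq:slopes}
|\partial_l\Phi(q)-\partial_l\Phi(p)|\le Cm^2|q^l-p^l| .
\end{equation}
If $|p^l|>R'-1$, the tree of $p$ misses the support of $\Phi$, and so $\Phi_l(p)=\partial_l\Phi(p)=0$.

\emph{Step 3: interpolation.} Let $g_l$ be the piecewise cubic $C^1$ function with value $\Phi_l(p)$ and slope $\partial_l\Phi(p)$ at each node $p^l\in(-R',R')$, and with value and slope zero at $\pm R'$. Extend it by zero. Between consecutive nodes, \eqref{eq:whitney} and \eqref{eq:slopes} give $|g_l''|\le Cm^6$. The same holds on the two end intervals, because each either carries zero data or has length at least $1$. Also $\sum_lg_l(p^l)=\Phi(p)$ for all $p\in P$.

Since $g_l''$ annihilates affine functions and $\int g_l''(t)|t-t_0|\,dt=2g_l(t_0)$,
\[
2\sum_ja_j\Phi(p_j)=\sum_{l=1}^d\int h(t,z_l)\,g_l''(t)\,dt .
\]
The lemma now follows from \eqref{eq:lines}.
\end{proof}

Every $h\in\cS_m$ is an affine function plus a sum $\sum_{j\le m}a_j|\theta_j\cdot x-t_j|$ with $|\theta_j|=1$. For a test function $u$ and a unit vector $\theta$, put $A_u(\theta,t)=\int u(x)|\theta\cdot x-t|\,dx$. The next lemma says that a test function which is almost orthogonal to all neurons near those of $h$ is almost orthogonal to $h$, whatever the weights $a_j$.

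\begin{lemma}\label{lem:transfer}
There is $R=R(d)\ge4$ with the following property. Let $h\in\cS_m$ be as above and let $\eta\in(0,1)$. Let $u\in C^3$ be supported in $\BB_2$ and orthogonal to affine functions. If $|A_u|\le\epsilon$ within distance $\eta$ of each $(\theta_j,t_j)$, then
\[
|\langle h,u\rangle|\le Cm^7\big(\eta\|u\|_{C^3}+\eta^{-2}\epsilon\big)\|h\|_{L^1(\BB_R)} .
\]
\end{lemma}

\begin{proof}
Take a smooth even partition of unity $\varrho_1,\dots,\varrho_d$ on the sphere such that $\varrho_k(\theta)=0$ when the $k$th coordinate of $\theta$ is at most $1/(2\sqrt d)$ in absolute value. By symmetry, it suffices to bound
\[
I=\sum_ja_j\varrho_1(\theta_j)A_u(\theta_j,t_j).
\]
Write $x=(x^1,z)$. Each term of the sum in $h$ that depends on $x^1$ has the form $a_j'|x^1-b_j-v_j\cdot z|$. The remaining terms can be absorbed in the function $h_0$ of Lemma~\ref{lem:cancel}. With $p_j=(b_j,v_j)$ we have $I=\sum_ja_j'\Phi(p_j)$, where
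\[
\Phi(b,v)=\varrho_1\Big(\frac{(1,-v)}{\sqrt{1+|v|^2}}\Big)\int u(x)\,|x^1-b-v\cdot z|\,dx .
\]
The first factor vanishes for large $|v|$. The second vanishes when the hyperplane misses $\BB_2$. So $\Phi$ is supported in a ball that depends only on $d$. The substitution $x^1\mapsto x^1+b+v\cdot z$ shows that $\|\Phi\|_{C^3}\le C\|u\|_{C^3}$. Since $A_u$ is even, the hypothesis gives $|\Phi|\le C\epsilon$ within distance $\eta'=c\eta$ of each $p_j$.

We split $\Phi$ into $\Phi-\Phi*\phi_{\eta'}$ and $\Phi*\phi_{\eta'}$. The first part has $C^2$ norm at most $C\eta\|u\|_{C^3}$, and Lemma~\ref{lem:cancel} bounds its contribution to $I$. The second part contributes
\[
\int\Phi(q)\sum_ja_j'\phi_{\eta'}(p_j-q)\,dq .
\]
The inner sum vanishes outside $m$ balls of radius $\eta'$, and on these $|\Phi|\le C\epsilon$. For $q$ in the support of $\Phi$, Lemma~\ref{lem:cancel} bounds the inner sum by $Cm^6\eta^{-d-2}\|h\|_{L^1(\BB_R)}$. So the integral is at most $Cm^7\eta^{-2}\epsilon\|h\|_{L^1(\BB_R)}$ in absolute value.
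\end{proof}

For $\lambda=(s,w,b)$ with $s>0$, $|w|=1$ and $b\in\RR$, the \emph{ridgelet} $\psi_\lambda$ and the ridgelet transform $W$ are defined by
\[
\psi_\lambda(x)=s^{-1/2}\psi\Big(\frac{w\cdot x-b}s\Big),\qquad WF(\lambda)=\langle F,\psi_\lambda\rangle .
\]

\begin{lemma}\label{lem:decay}
Let $T\ge1$ and $s\le1/T$. Then $|\langle\chi\psi_\lambda,v\rangle|\le Cs^{-1/2}e^{-c\sqrt T}$ in each of the following cases:
\begin{enumerate}
\item[(i)] $v$ is affine, with coefficients bounded by $2$;
\item[(ii)] $v(x)=|\theta\cdot x-t|$, where $|\theta|=1$, $|t|\le2$, and $(\theta,t)$ is at distance at least $Ts$ from both $(w,b)$ and $(-w,-b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a line with unit direction $e$, the function $\psi_\lambda$ is a superposition, of total mass $Cs^{-1/2}$, of exponentials with frequencies of modulus at least $|w\cdot e|/s$. If $v$ is affine along the line with bounded coefficients, then $\chi v$ is Gevrey along it. The integral of $\chi v\psi_\lambda$ over the line is then at most $Cs^{-1/2}e^{-c\sqrt{|w\cdot e|/s}}$. Taking $e=w$ proves (i).

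For (ii) we may assume $\theta\cdot w\ge0$. If $|\theta-w|\ge Ts/8$, there is a unit vector $e\perp\theta$ with $|w\cdot e|\ge|\theta-w|/\sqrt2$. Since $v$ is constant along $e$, the bound follows. Otherwise $|t-b|\ge7Ts/8$. Then $\theta\cdot x-t$ has the sign of $b-t$ for all $x\in\BB_2$ with $|w\cdot x-b|\le Ts/2$. So on $\BB_2$, the function $v$ differs from one of the affine functions $\pm(\theta\cdot x-t)$ only where $|\psi_\lambda|\le Cs^{-1/2}e^{-c\sqrt T}$. Now (i) gives the bound.
\end{proof}

We can now bound the correlation of a shallow network with any measure that is spread out like noise.

\begin{proposition}\label{prop:corr}
Let $n\ge n_0(d)$, $\delta\le1/2$ and $N=n/\delta$. Let $\mu$ be a signed measure on $\BB_{1/2}$, of total variation at most $n$, such that
\begin{align}
|\widehat\mu(\omega)|&\le\sqrt{nL}&&\text{for }|\omega|\le N^2,\label{eq:fourier}\\
\Big|\int\psi_\lambda\,d\mu\Big|&\le L\sqrt{n+1/s}&&\text{for }N^{-2}\le s\le1,\ |w|=1,\ |b|\le4.\label{eq:ridge}
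\end{align}
Then $G=\mu*\phi_\delta$ satisfies
\[
\langle h,G\rangle^2\le C\|h\|_{L^2(\BB_R)}^2\cdot
\begin{cases}
nL\,\delta^{-d}&\text{for all continuous }h,\\
nL\,m/\delta&\text{for all }h\in\cG_m,\\
L^{2d+5}\,m\,(n+1/\delta)&\text{for all }h\in\cS_m .
\end{cases}
\]
\end{proposition}

\begin{proof}
Write $\|h\|=\|h\|_{L^2(\BB_R)}$ and $G^0=\mu*\phi^0_\delta$. Both $G$ and $G^0$ are supported in $\BB_1$. Use \eqref{eq:fourier} for $|\omega|\le N^2$. For larger $|\omega|$, use $|\widehat\mu|\le n$ and $\delta|\omega|\ge N$. This gives
\begin{equation}\label{eq:Ghat}
|\widehat G(\omega)|\le|\widehat{G^0}(\omega)|\le C\sqrt{nL}\,e^{-c\sqrt{\delta|\omega|}}\qquad\text{for all }\omega .
\end{equation}
Hence $\|G\|_2^2\le CnL\delta^{-d}$, which proves the first bound.

\medskip
\emph{The class $\cG_m$.} Let $V$ be the closure in $L^2(\BB_2)$ of all sums of ridge functions in the directions $w_1,\dots,w_m$ of $h$. Let $U_k$ be the orthogonal polynomial of degree $k$ for the law of a coordinate of a uniform point of $\BB_2$. The average of a polynomial of degree less than $k$ over the slice $\{w\cdot x=t\}\cap\BB_2$ is a polynomial in $t$ of degree less than $k$. So $U_k(w\cdot x)$ is orthogonal to all polynomials of degree less than $k$. By the Weierstrass theorem, $V$ is the orthogonal sum of the spaces $V_k=\operatorname{span}\{U_k(w_j\cdot x):j\le m\}$, each of dimension at most $m$.

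Let $e\in V_k$ be a unit vector, extended by zero, with $k\ge1$. For $v\in L^2(\RR^d)$, Jackson's inequality on the cube $[-2,2]^d$ gives
\[
|\langle e*\phi^0_\delta,v\rangle|=|\langle e,v*\phi^0_\delta\rangle|\le\frac Ck\|\nabla(v*\phi^0_\delta)\|_2\le\frac{C}{k\delta}\|v\|_2 .
\]
Let $\Pi$ be the orthogonal projection onto $V$. Summing over orthonormal bases of the $V_k$, we get
\[
\int_{\BB_1}\|\Pi\phi^0_\delta(\cdot-z)\|_2^2\,dz\le\sum_e\|e*\phi_\delta^0\|_2^2\le m+m\sum_{k\ge1}\min\Big\{1,\frac C{k^2\delta^2}\Big\}\le\frac{Cm}\delta .
\]
Fix $z\in\BB_1$ such that $H=\Pi\phi^0_\delta(\cdot-z)$, extended by zero, has $\|H\|_2^2\le Cm/\delta$. Every translate of $h$ belongs to $V$. Hence $(h*\phi^0_\delta)(y)=\int h(x+y-z)H(x)\,dx$ for all $y$, and
\[
\langle h,G\rangle=\langle h*\phi^0_\delta,G^0\rangle=\int_{\BB_4}h(x)\,(G^0*H)(x+z)\,dx .
\]
By \eqref{eq:Ghat}, $\|G^0*H\|_2^2\le CnL\|H\|_2^2$. This proves the second bound.

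\medskip
\emph{The class $\cS_m$.} If $m>\delta^{-d}$, the third bound follows from the first. So assume $m\le N^d$. Put $F=\chi h$, so that $\langle h,G\rangle=\langle F,G\rangle$ and $\|F\|_2\le\|h\|$. Let $T=C_3L^2$, where $C_3=C_3(d)$ is large. For $n\ge n_0$ we have $\delta/T\ge N^{-2}$.

Let $d\lambda=s^{-d-1}ds\,dw\,db$. The Fourier transform of $WF$ in the variable $b$ is $s^{1/2}\widehat\psi(s\tau)\widehat F(\tau w)$. Plancherel's theorem and polar coordinates give
\[
\int_{s_0\le s\le s_1}WF\cdot WG\,d\lambda=\frac1{(2\pi)^d}\int\widehat F\,\overline{\widehat G}\,\mathfrak m\,d\omega,
\qquad \mathfrak m(\omega)=2(2\pi)^{d-1}\int_{s_0|\omega|}^{s_1|\omega|}\frac{\widehat\psi(\tau)^2}{\tau^d}\,d\tau .
\]
We take $\psi$ normalized so that $\mathfrak m=1$ when $s_0=0$ and $s_1=\infty$. Then $W$ is an isometry into $L^2(d\lambda)$. Now choose $s_0=\delta/T$ and $s_1=1/T$. We have $0\le\mathfrak m\le1$, with $\mathfrak m=1$ for $2T\le|\omega|\le T/\delta$. By \eqref{eq:Ghat}, the integral of $|\widehat G|^2$ over the other frequencies is at most $CnLT^d$. Therefore
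\begin{equation}\label{eq:band}
|\langle h,G\rangle|\le C\sqrt{nLT^d}\,\|h\|+\int_{s_0\le s\le s_1}|WF|\,|WG|\,d\lambda .
\end{equation}
We divide the last domain into three regions and apply the Cauchy--Schwarz inequality on each.

\emph{Region 1: $|b|>3$.} Here $|WG|\le CnNe^{-c\sqrt{T|b|}}$. So $\int|WG|^2d\lambda\le C$ over this region, and it contributes at most $C\|h\|$.

\emph{Region 2: $|b|\le3$, and $(w,b)$ is within distance $2Ts$ of some $\pm(\theta_j,t_j)$.} The measure of this region is at most
\[
Cm\int_{s_0}^{s_1}(Ts)^ds^{-d-1}\,ds\le CmT^dL .
\]
The coefficient $WG(\lambda)$ is an average of integrals of the form \eqref{eq:ridge}, with $b$ shifted by at most $\delta$. Hence $|WG|^2\le L^2(n+T/\delta)$. The region contributes at most $C\big(mT^{d+1}L^3(n+1/\delta)\big)^{1/2}\|h\|$.

\emph{Region 3: the rest.} Put $\epsilon=Ne^{-c\sqrt T}$, with $c$ from Lemma~\ref{lem:decay}. For $\lambda$ in this region, let $\ell$ be the affine function for which $u=\chi\psi_\lambda-\chi\ell$ is orthogonal to all affine functions. By Lemma~\ref{lem:decay}(i), the coefficients of $\ell$ are at most $C\epsilon$. Also $\|u\|_{C^3}\le CN^7$.

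Take $\eta=N^{-9d-7}\le Ts$. Within distance $\eta$ of each $(\theta_j,t_j)$ we have $|A_u(\theta,t)|\le C\epsilon$. This follows from Lemma~\ref{lem:decay}(ii) if $|t|\le2$, and $A_u(\theta,t)=0$ if $|t|>2$. For large $C_3$, Lemma~\ref{lem:transfer} gives
\[
|WF(\lambda)|\le|\langle h,u\rangle|+C\epsilon\|h\|\le CN^{7d}(\eta N^7+\eta^{-2}\epsilon)\|h\|\le CN^{-2d}\|h\| .
\]
The region has measure at most $CN^{2d}$, and $\|WG\|_{L^2(d\lambda)}=\|G\|_2\le CN^d$. So it contributes at most $C\|h\|$.

Inserting the three contributions into \eqref{eq:band} proves the third bound, since $T^{d+1}L^3\le CL^{2d+5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $n$ is large. Let $\mathcal F$ be $\cS_m$, $\cG_m$ or the class of continuous functions. Let $\Lambda$ be $\Lambda_\cS/L^{2d+5}$, $\Lambda_\cG/L$ or $n\delta^d/L$, respectively.

\emph{Step 1: localization.} Partition $\cX$ into equal cubes of a small diameter $r$. Keep the cubes $Q$ whose center $c_Q$ satisfies $c_Q+\BB_{Rr}\subset\cX$, and let $\cX_0$ be their union. The rest of $\cX$ has measure at most $Cr$. So we can fix $r$ such that $\EE[\xi_1^2\mathbf 1\{x_1\in\cX_0\}]\ge(1-\gamma/4)\sigma^2$. Put $I=\{i:x_i\in\cX_0\}$.

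We may assume $\delta\le r/2$. Indeed, $\tr$ is nondecreasing in $\delta$, and replacing a larger $\delta$ by $r/2$ changes $\Lambda$ by at most a constant factor.

\emph{Step 2: the noise is spread out.} For each kept cube, let $\mu_Q$ put mass $\xi_i$ at $(x_i-c_Q)/r$ for every $x_i\in Q$. We claim that with probability at least $1-C/n$, every $\mu_Q/C$ satisfies the hypotheses of Proposition~\ref{prop:corr}, with $\delta/r$ in place of $\delta$. In the next paragraph, $N$ and $L$ refer to this rescaled radius.

The quantities in \eqref{eq:fourier} and \eqref{eq:ridge} are sums of $n$ independent centered variables. In \eqref{eq:fourier} the summands are bounded by $C$. In \eqref{eq:ridge} they are bounded by $Cs^{-1/2}$ and have variance at most $C\int_{\BB_{1/2}}\psi_\lambda^2\le C$. The inequalities of Hoeffding and Bernstein bound the two sums by $C\sqrt{nL}$ and $C(\sqrt{nL}+Ls^{-1/2})$, except with a probability that is any prescribed power of $1/N$. Both sums are $N^{\mathcal O(1)}$-Lipschitz in their parameters. A union bound over grids of size $N^{\mathcal O(1)}$ and over the cubes proves the claim.

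Our classes are invariant under translations and dilations, and a difference of two networks of width $m$ has width $2m$. Apply Proposition~\ref{prop:corr} to each cube and sum. Since $n^2/(m(n+1/\delta))\ge\frac n{2m}\min\{1,n\delta\}$, we obtain in all three cases
\begin{equation}\label{eq:key}
\Big|\sum_{i\in I}\xi_i\,(h*\phi_\delta)(x_i)\Big|\le Cn\Lambda^{-1/2}\|h\|_\rho\qquad\text{for all }h\in\mathcal F-\mathcal F .
\end{equation}

\emph{Step 3: overfitting forces correlation.} Let $\epsilon\in(0,1]$. Choose a nonrandom $f_0\in\mathcal F$ with $\|f_0-f_\rho\|_\rho\le\inf_{f\in\mathcal F}\|f-f_\rho\|_\rho+\epsilon$. Then $\|f_0*\phi_\delta\|_{L^2(\cX_0)}\le\|f_0\|_{L^2(\cX)}\le C$. By Chebyshev's inequality, with probability at least $1-C/n$,
\begin{equation}\label{eq:cheb}
\sum_{i\in I}\xi_i^2\ge\Big(1-\frac\gamma2\Big)\sigma^2n,\qquad
\Big|\sum_{i\in I}\xi_i\,(f_0*\phi_\delta-f_\rho)(x_i)\Big|\le\frac{\gamma\sigma^2n}8 .
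\end{equation}
Suppose that \eqref{eq:key} and \eqref{eq:cheb} hold and that $f\in\mathcal F$ $\gamma$-overfits. For $i\in I$, put $e_i=(f*\phi_\delta-f_\rho)(x_i)$. The number $(f*\phi_\delta)(x_i)$ is an average of values of $f$ on $B_i$, so
\[
(1-\gamma)\sigma^2n\ge\sum_{i\in I}(e_i-\xi_i)^2\ge\sum_{i\in I}\xi_i^2-2\sum_{i\in I}\xi_ie_i .
\]
By \eqref{eq:cheb}, the left side of \eqref{eq:key} is at least $\gamma\sigma^2n/8$ for $h=f-f_0$. Therefore
\[
c\sqrt\Lambda\le\|f-f_0\|_\rho\le2\|f-f_\rho\|_\rho+\epsilon .
\]
The constants do not depend on $\epsilon$. Choosing $\epsilon\le c\sqrt\Lambda/2$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Take $\widetilde f$ and $f^\circ$ from Lemma~\ref{lem:teacher}. The function $D_i(x)=\sum_{k=1}^d(|x^k-x_i^k|-\delta)_+$ is a sum of $2d$ neurons. It vanishes on $B_i$, and it is at least $\delta$ when $\|x-x_i\|_\infty\ge2\delta$. With a constant $C_4\ge M+\sup_\cX|f^\circ|$, define
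\begin{align*}
\widehat f_2&=f^\circ+\sum_i(y_i-\widetilde f(x_i))\,(1-D_i/\delta)_+,\\
\widehat f_3&=f^\circ+\sum_i\big[(y_i-f^\circ-C_4D_i/\delta)_+-(f^\circ-y_i-C_4D_i/\delta)_+\big].
\end{align*}
We pass $f^\circ$ through a layer as $(f^\circ)_+-(-f^\circ)_+$, and $D_i$ as $(D_i)_+$. These networks then have two and three hidden layers, respectively, and $\mathcal O(n)$ nonzero weights.

In both networks, the $i$th summand is bounded by $C$ on $\cX$ and vanishes when $\|x-x_i\|_\infty\ge2\delta$. On $B_i$ it equals $y_i-\widetilde f(x_i)$ for $\widehat f_2$, and $y_i-f^\circ(x)$ for $\widehat f_3$. In particular, $\tr(\widehat f_3)=0$ if $\delta<q_X/3$.

Let $\nu(x)=\#\{i:\|x-x_i\|_\infty\le3\delta\}$. The first two moments of $\nu(x)$ and of $\nu(x_i)-1$ are at most $Cn\delta^d$. Either network $\widehat f$ satisfies
\begin{align*}
|\widehat f(x)-\widetilde f(x)|&\le C(n^{-\beta/2}+\nu(x)),\\
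\sup_{B_i}|\widehat f-y_i|&\le C(n^{-\beta/2}+\delta^{\bar\alpha}+\nu(x_i)-1),\\
\sup_{x'\in B_{\delta,\infty}(x)}|\widehat f(x')-\widetilde f(x)|&\le C(n^{-\beta/2}+\delta^{\bar\alpha}+\nu(x)).
\end{align*}
The first two inequalities give the bounds on the excess risk and the training error. Since $\widetilde f(x)-y$ is bounded, the third gives
\[
\EE\,\cE^\delta(\widehat f)\le\EE\,\cE(\widetilde f)+C(n^{-\beta/2}+\delta^{\bar\alpha}+n\delta^d).
\]
Finally, $\inf_f\cE^\delta(f)\ge\cE(f_\rho)$.
\end{proof}

\section{Proof of Main Results in Section~\ref{sec:class}}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
By universal approximation, there is a shallow ReLU network $f^\circ$ of constant width with $|f^\circ-f_\rho|\le\zeta/8$ on $\cX$. We use the function $S$ of Appendix~\ref{app:upper} with $r_i=\xi_i$, and put $Z=\max_a|S_a|$.

Given $(w,U)$, at most $C/\delta$ of the $S_a$ can be nonzero. Each is a sum of independent bounded centered variables of total variance at most $Cn\delta$. By Bernstein's inequality, $Z\le CL\sqrt{1+n\delta}$ except with probability $n^{-3}$. By Fubini's theorem and Markov's inequality, with probability at least $1-1/n$ over the data, this bound fails for a set of $(w,U)$ of probability at most $n^{-2}$. Since $Z\le Cn$ always, such data satisfy $\EE'Z^2\le CL^2(1+n\delta)$.

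Fix such data and take $k=\lceil CL^3(1+n\delta)\rceil$. By Lemma~\ref{lem:dudley}, some realization of $\overline S$ satisfies $\sup_\cX|\overline S-\EE'S|\le\zeta/8$. The network $f=f^\circ+\overline S$ has width at most $Ck\min\{n,1/\delta\}\le CnL^3$.

For any $x$, at most one input lies at $\ell_\infty$ distance less than $q_X$ from $x$, and at most $C2^{jd}$ inputs lie within distance $2^jq_X$. By Lemma~\ref{lem:kernel}, all inputs other than the nearest one contribute at most $C(\delta/q_X)^{d+1}$ to $\EE'S(x)$. This is at most $\zeta/8$ when $\delta\le c\,q_X$.

For $x\in B_i$ it follows that
\[
|f(x)-y_i|\le|f_\rho(x)-f_\rho(x_i)|+3\zeta/8\le1-\zeta/2,
\]
because $f_\rho(x)$ and $f_\rho(x_i)$ have the same sign and their moduli lie in $[\zeta,1]$. So $2f/\zeta$ has the required margin on every $B_i$.

If $x\in\cX$ is at $\ell_\infty$ distance at least $C_5\delta$ from all inputs, with $C_5$ large, then the nearest input also contributes at most $\zeta/8$. Hence $|f(x)-f_\rho(x)|\le\zeta/2$, and $\sgn f(x)=\sgn f_\rho(x)$. If the distance is at least $(C_5+1)\delta$, the separation of the classes shows that $\sgn f$ equals $\sgn f_\rho(x)$ on all of $B_{\delta,\infty}(x)$. The remaining $x$ have probability at most $Cn\delta^d$. Thus $\cR^\delta(\sgn f)$ exceeds the Bayes error by at most $Cn\delta^d$, and the Bayes error is a lower bound for the robust error of every classifier.
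\end{proof}

\end{document}
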